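\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
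\newcommand{\CDF}{\mathrm{CDF}}
\newcommand{\CDFc}{\mathrm{CDF_c}}
\renewcommand{\epsilon}{\varepsilon}

\title{Calibration of the Bass local volatility model:\\ a short proof of existence and linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bass local volatility model is calibrated through a fixed-point equation of Conze and Henry-Labord\`ere. Acciaio, Marini and Pammer showed that, for regular marginals, this equation is solvable exactly in the irreducible case, that the solution is unique up to translation, and that the iteration converges at a linear rate. We give a short, self-contained proof of all these statements. It splits the operator into two steps of the same form, and uses neither differentiability of the operator, nor compactness, nor duality. The terminal marginal need not have a density.
\end{abstract}

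\section{Introduction}\label{sect:intro}
Vanilla option prices determine the risk-neutral law of an asset at each quoted maturity. Dupire's model \cite{Du94} takes such a law for every date as its input. The Bass local volatility model \cite{BBHK20,CH21} needs only finitely many. Extending a construction of Bass \cite{Ba83}, it joins two consecutive laws $\mu,\nu$ by a martingale
\begin{equation}\label{eq:bass}
M_t=\EE[T(B_1)\mid B_t],\quad t\in[0,1],\qquad M_0\sim\mu,\quad M_1\sim\nu,
\end{equation}
where $T$ is non-decreasing and $B$ is a Brownian motion with a random starting point. The unknown of the calibration is the distribution function $F$ of $B_0$. Conze and Henry-Labord\`ere \cite{CH21} characterized it by the equation $F=\Acal F$, where
\begin{equation}\label{eq:A}
\Acal F:=F_\mu\circ\big(\phi\ast(Q_\nu\circ(\phi\ast F))\big),
\end{equation}
and computed it by iterating $\Acal$. In this formula $\phi$ is the standard Gaussian density, $F_\mu$ is the distribution function of $\mu$, and $Q_\nu$ is the quantile function of $\nu$.

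The mathematical analysis of this scheme is due to Acciaio, Marini and Pammer \cite{AMP25}. The purpose of this note is to give a simpler proof of their two main results, \cite[Theorems 1.2 and 1.4]{AMP25}. Both involve the following notion from \cite{BBST23}.

\begin{definition}[Irreducibility]\label{def:irr}
A pair $(\mu,\nu)$ of laws in convex order is irreducible if, whenever $A,B\subseteq\RR$ are Borel sets with $\mu(A)>0$ and $\nu(B)>0$, some martingale coupling of $\mu$ and $\nu$ charges $A\times B$.
\end{definition}

The first result describes the operator and its fixed points.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.\footnote{That is, $\nu$ has compact support and $\supp(\mu)\subseteq\interior(\co(\supp(\nu)))$.}
\begin{enumerate}[label=(\roman*)]
\item {\rm Non-expansiveness:} Any $F,G\in\CDFc$ satisfy
\[
\Wcal_\infty(\Acal F,\Acal G)\le\Wcal_\infty(F,G),
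\]
with equality if and only if $F^{-1}-G^{-1}$ is constant.
\item {\rm Uniqueness:} All fixed points of $\Acal$ lie in $\CDFc$, and any two are translates of each other.
\item {\rm Existence:} A fixed point exists if and only if $(\mu,\nu)$ is irreducible.
\end{enumerate}
\end{theorem}

The second result concerns the iteration. We write $\Lcal^*$ for the set of fixed points of $\Acal$.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold and let $(\mu,\nu)$ be irreducible. For each $F\in\CDF$, the iterates $\Acal^kF$ converge in $\Wcal_\infty$ to some $F^*\in\Lcal^*$. Moreover, there is $q\in(0,1)$ such that, for every $k\ge0$:
\begin{enumerate}[label=(\roman*)]
\item {\rm Distance to the solution set:} $\Wcal_\infty(\Acal^{k+1}F,\Lcal^*)\le q\,\Wcal_\infty(\Acal^kF,\Lcal^*)$.
\item {\rm Distance to the limit:} $\Wcal_\infty(\Acal^kF,F^*)\le 2q^k\,\Wcal_\infty(F,F^*)$.
\end{enumerate}
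\end{theorem}

The proof has three steps. First, the layer-cake formula for $Q_\nu$ shows that $\Acal$ performs the same operation twice: it adds a Gaussian variable and takes a quantile (Lemma~\ref{lem:basic}). Second, subtracting the equations for two inputs shows that the difference of the outputs is an average of the difference of the inputs, with weights bounded below (Proposition~\ref{prop:contr}). Third, a truncated operator has a fixed point by monotonicity, and comparison with one martingale coupling shows that the truncation has no effect there (Proposition~\ref{prop:exist}).

\begin{remark}[Assumptions]
In \cite{AMP25} it is assumed in addition that $\nu$ has a density which is bounded away from zero on $\co(\supp(\nu))$. We have no use for this condition, so $\nu$ may have atoms and its support may have gaps.
\end{remark}

\begin{remark}[Contraction at every step]
The same estimates show that $\Wcal_\infty(\Acal^kF,F^*)$ itself shrinks by a fixed factor at each step; see Proposition~\ref{prop:lin}. In \cite[Proposition 3.12]{AMP25} this is proved for symmetric data and for finitely supported $\mu$.
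\end{remark}

\paragraph{Other related literature.}
Martingales of the form \eqref{eq:bass} solve the martingale Benamou--Brenier problem \cite{BBHK20}. Their existence for irreducible marginals with second moments is established in \cite{BBHK20} on the line and in \cite{BBST23} in any dimension. The law of $B_0$ minimizes the Bass functional \cite{BST23}, whose gradient flow is studied in \cite{BPS24}. The multidimensional version of the iteration is the martingale Sinkhorn algorithm \cite{HJLOP}. Non-Gaussian reference laws are treated in \cite{AM26a,AM26b,Ma26}. Several of these existence theorems cover unbounded marginals, which we do not consider.

\paragraph{Outline of the paper.}
Section~\ref{sect:theory} reviews the earlier proofs and names the ideas we borrow. Section~\ref{sect:analysis} contains the complete argument and does not depend on Section~\ref{sect:theory}. Beyond standard measure theory it uses only Tarski's fixed-point theorem.

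\paragraph{Notations.}
\begin{itemize}
\item $\Phi$ is the standard Gaussian distribution function, so that $\Phi'=\phi$.
\item $\CDF$ is the set of distribution functions on $\RR$, and $\CDFc$ consists of those of compactly supported laws. The left-continuous quantile function $F^{-1}\colon(0,1)\to\RR$ is determined by $F^{-1}(u)\le x\iff u\le F(x)$. For a law $\xi$ we put $Q_\xi:=F_\xi^{-1}$.
\item For $h\colon(0,1)\to\RR$ we put $\|h\|:=\sup|h|$ and $\osc h:=\sup h-\inf h$. If $h$ is left-continuous, its supremum and infimum agree with the essential ones.
\item The $\infty$-Wasserstein distance is $\Wcal_\infty(F,G)=\|F^{-1}-G^{-1}\|\in[0,\infty]$.
\item $\Mcal(\mu,\nu)$ is the set of martingale couplings, i.e.\ of laws $\pi(dx,dy)=\mu(dx)\pi^x(dy)$ with second marginal $\nu$ such that $\pi^x$ has mean $x$ for $\mu$-a.e.\ $x$.
\end{itemize}

\section{Earlier proofs and connections}\label{sect:theory}

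\subsection{The known arguments}
In \cite{AMP25}, the operator $\Acal$ is rewritten as an operator $\Gcal$ on quantile functions. Several continuity lemmas for integrals involving $Q_\nu'$, together with the implicit function theorem, show that $\Gcal$ is continuously Fr\'echet differentiable. Its derivative is a Markov kernel, which is bounded above and below by a compactness argument, and a case distinction then gives the rate. The linear rates in \cite{AM26b,Ma26} follow this approach. For marginals as in Assumption~\ref{ass}, convergence in $\Wcal_\infty$ without a rate is contained in \cite[Theorem 1.4]{AM26b}.

Existence is deduced in \cite{AMP25} from the structure theory of \cite{BBHK20,BBST23}. Later proofs rest on descent of a dual functional \cite{HJLOP}, or on a geometric solution for finitely supported $\mu$ \cite{AM26a} followed by approximation and Helly selection \cite{AM26b}.

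We keep three things from \cite{AMP25}: the operator $\Gcal$, its monotonicity and shift invariance, and the insight that a Markov kernel bounded below is responsible for the contraction. We obtain such a kernel from an exact identity for differences, and its bounds are explicit.

\subsection{Connections with matrix scaling}
Suppose that $\nu$ lives on $[0,1]$. To $\pi\in\Mcal(\mu,\nu)$ associate the function $P(u,t):=\pi^{Q_\mu(u)}((t,\infty))$ on the unit square. Its row integrals are $Q_\mu(u)$ and its column integrals are $1-F_\nu(t)$. By Lemma~\ref{lem:basic} below, calibration amounts to finding a function of the form $\Phi(X(u)-Y(t))$ with these same row and column integrals, and $\Acal$ fits first the columns and then the rows.

The analogy between this iteration and Sinkhorn's algorithm is the theme of \cite{HJLOP}. In the form just described, the problem resembles the fitting of the $\beta$-model of random graphs, for which Chatterjee, Diaconis and Sly \cite{CDS11} prove geometric convergence of a fixed-point iteration in the supremum norm. It also becomes accessible to classical tools. That order-preserving maps commuting with constants are non-expansive is an observation of Crandall and Tartar \cite{CT80}. That a Markov kernel bounded below contracts the oscillation is Doeblin's argument. Truncating a monotone operator, and removing the truncation by an integral identity, is Fortet's strategy for the Schr\"odinger system \cite{Fo40,Le19}. Finally, our a priori estimate is modelled on the usual bound for Lagrange multipliers in terms of a Slater point.

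\section{Analysis of the iteration}\label{sect:analysis}
Throughout this section $\mu$ and $\nu$ are probability measures on $\RR$ with the following property.

\begin{assumption}\label{ass}
The support of $\nu$ is compact, and $\supp(\mu)\subseteq\interior(\co(\supp(\nu)))$.
\end{assumption}

Pushing $\mu$ and $\nu$ forward by the same increasing affine map changes neither $\Acal$ nor irreducibility. We therefore assume that $\co(\supp(\nu))=[0,1]$, so that $0<F_\nu(t)<1$ for $t\in(0,1)$. We also fix $\eta\in(0,1/6)$ and $c>0$ with
\[
3\eta\le Q_\mu\le 1-3\eta,\qquad \Phi(c)=1-\eta .
\]

\subsection{Basic properties}
For a Borel function $f\colon(0,1)\to\RR$, let
\[
N_f(x):=\int_0^1\Phi(x-f(v))\,dv,\qquad x\in\RR.
\]
This is the distribution function of $f(U)+Z$, where $U$ is uniform on $(0,1)$ and $Z$ is an independent standard Gaussian. It is a continuous, strictly increasing bijection from $\RR$ to $(0,1)$. Given a Borel function $X\colon(0,1)\to\RR$, we can thus define $Y=\Hcal X$ and then $\Gcal X$ by
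\begin{equation}\label{eq:steps}
N_X\big(Y(t)\big)=F_\nu(t),\qquad N_Y\big(\Gcal X(u)\big)=Q_\mu(u),\qquad t,u\in(0,1).
\end{equation}
Both $\Hcal X$ and $\Gcal X$ are non-decreasing, and $\Gcal X$ is left-continuous.

\begin{lemma}\label{lem:basic}
Let $X\colon(0,1)\to\RR$ be Borel and $Y=\Hcal X$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:fact} {\rm Factorization:} $\phi\ast(Q_\nu\circ N_X)=N_Y$. Moreover, $(\Acal F)^{-1}=\Gcal(F^{-1})$ for all $F\in\CDF$.
\item\label{it:order} {\rm Order and shifts:} $\Hcal$ and $\Gcal$ preserve the pointwise order, commute with the addition of constants, and are non-expansive for $\|\cdot\|$.
\item\label{it:range} {\rm Range:} $Y(2\eta)-c\le\Gcal X\le Y(1-2\eta)+c$. In particular, $\Gcal X$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:fact}: For $t\in(0,1)$ and $y\in\RR$ we have
\[
t<Q_\nu(N_X(y))\iff F_\nu(t)<N_X(y)\iff Y(t)<y.
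\]
As $0\le Q_\nu\le1$, this gives $Q_\nu(N_X(y))=\int_0^1\mathbf 1_{\{Y(t)<y\}}\,dt$. Convolving with $\phi$ proves the first claim. If $X=F^{-1}$, then $\phi\ast F=N_X$, so $\Acal F=F_\mu\circ N_Y$. Hence
\[
u\le\Acal F(x)\iff Q_\mu(u)\le N_Y(x)\iff\Gcal X(u)\le x.
\]

\ref{it:order}: If $f\le g$, then $N_f\ge N_g$ and so $N_f^{-1}\le N_g^{-1}$. Also $N_{f+a}^{-1}=N_f^{-1}+a$ for $a\in\RR$. This proves the first two claims. For the third, apply them to $X-d\le\tilde X\le X+d$ with $d=\|X-\tilde X\|$.

\ref{it:range}: Since $Y$ is non-decreasing,
\begin{align*}
N_Y\big(Y(2\eta)-c\big)&\le2\eta+\Phi(-c)=3\eta\le Q_\mu,\\
N_Y\big(Y(1-2\eta)+c\big)&\ge(1-2\eta)\Phi(c)\ge1-3\eta\ge Q_\mu.
\end{align*}
Now apply $N_Y^{-1}$.
\end{proof}

\subsection{Contraction}

\begin{proposition}\label{prop:contr}
For every $R>0$ there is $\epsilon=\epsilon(R)\in(0,1)$ with the following property. If $X,\tilde X$ are Borel functions with $\|X\|,\|\tilde X\|\le R$, and $h:=X-\tilde X$, then
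\begin{equation}\label{eq:doeblin}
(1-\epsilon)\inf h\;\le\;\Gcal X-\Gcal\tilde X-\epsilon\int_0^1h(v)\,dv\;\le\;(1-\epsilon)\sup h .
\end{equation}
In particular, $\osc(\Gcal X-\Gcal\tilde X)\le(1-\epsilon)\osc(X-\tilde X)$.
\end{proposition}

\begin{proof}
Write $\Phi(x)-\Phi(x')=\Phi[x,x'](x-x')$, where $\Phi[x,x']:=\int_0^1\phi(sx+(1-s)x')\,ds\in(0,1)$. Let $Y=\Hcal X$, $\tilde Y=\Hcal\tilde X$, and
\begin{align*}
w_1(t,v)&:=\Phi\big[Y(t)-X(v),\,\tilde Y(t)-\tilde X(v)\big],\\
w_2(u,t)&:=\Phi\big[\Gcal X(u)-Y(t),\,\Gcal\tilde X(u)-\tilde Y(t)\big].
\end{align*}
Subtracting the equations \eqref{eq:steps} for $\tilde X$ from those for $X$, we get
\begin{align*}
\int_0^1w_1(t,v)\big((Y-\tilde Y)(t)-h(v)\big)\,dv&=0,\\
\int_0^1w_2(u,t)\big((\Gcal X-\Gcal\tilde X)(u)-(Y-\tilde Y)(t)\big)\,dt&=0.
\end{align*}
Let $K_i$ be $w_i$ divided by its integral over the second variable. This integral is at most $1$, so $K_i\ge w_i$. The two identities combine to
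\begin{equation}\label{eq:kernel}
(\Gcal X-\Gcal\tilde X)(u)=\int_0^1K(u,v)h(v)\,dv,\qquad K(u,v):=\int_0^1K_2(u,t)K_1(t,v)\,dt,
\end{equation}
and each $K(u,\cdot)$ is a probability density on $(0,1)$.

To bound $K$ from below, put $Y_0:=\Hcal0=\Phi^{-1}\circ F_\nu$ and $r:=2R+\|\Gcal0\|$. By Lemma~\ref{lem:basic}, $r$ is finite, $\|Y-Y_0\|\le R$ and $\|\Gcal X\|\le R+\|\Gcal0\|$, and likewise for $\tilde Y$ and $\Gcal\tilde X$. So both arguments of $\Phi[\cdot,\cdot]$ in $w_1$ lie within distance $r$ of $Y_0(t)$, and both arguments in $w_2$ lie within distance $r$ of $-Y_0(t)$. Thus $w_1(t,v)$ and $w_2(u,t)$ are at least $\phi(|Y_0(t)|+r)$, and
\begin{equation}\label{eq:eps}
K\ge\epsilon:=\int_0^1\phi\big(|Y_0(t)|+r\big)^2\,dt\in(0,1).
\end{equation}
The function $K(u,\cdot)-\epsilon$ is non-negative with integral $1-\epsilon$. Integrating $h$ against it gives \eqref{eq:doeblin}.
\end{proof}

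\subsection{Existence}
Tarski's theorem \cite{Ta55} states that an order-preserving map $\Gamma$ from a complete lattice to itself has a fixed point, namely $\sup\{X:X\le\Gamma X\}$.

\begin{proposition}\label{prop:exist}
If $(\mu,\nu)$ is irreducible, then $\Gcal X=X$ for some bounded quantile function $X$.
\end{proposition}

\begin{proof}
\emph{Step 1: A coupling that reaches both ends.}
The sets $B_-:=[0,\eta]$ and $B_+:=(1-\eta,1]$ have positive $\nu$-measure. Take any $\pi_1\in\Mcal(\mu,\nu)$. The set $A:=\{x:\pi_1^x(B_+)>0\}$ has positive $\mu$-measure, so Definition~\ref{def:irr} provides $\pi_2\in\Mcal(\mu,\nu)$ with $\pi_2(A\times B_-)>0$. Let $\pi:=(\pi_1+\pi_2)/2\in\Mcal(\mu,\nu)$ and
\[
\kappa(u):=\min\big\{\pi^{Q_\mu(u)}(B_-),\,\pi^{Q_\mu(u)}(B_+)\big\},\qquad P(u,t):=\pi^{Q_\mu(u)}\big((t,\infty)\big).
\]
By construction $\bar\kappa:=\int_0^1\kappa(u)\,du>0$, and
\begin{equation}\label{eq:slater}
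\min\{P(u,t),1-P(u,t)\}\ge\kappa(u)\qquad\text{for }t\in[\eta,1-\eta].
\end{equation}
Since $\pi\in\Mcal(\mu,\nu)$, we have $\int_0^1P(u,t)\,du=1-F_\nu(t)$ for all $t$, and $\int_0^1P(u,t)\,dt=Q_\mu(u)$ for a.e.\ $u$.

\emph{Step 2: The truncated equation.}
Let $R:=1/(\eta\bar\kappa)+2c$. The non-decreasing functions from $(0,1)$ to $[-R,R]$ form a complete lattice under the pointwise order. By Lemma~\ref{lem:basic}\ref{it:order} and Tarski's theorem, one of them satisfies
\[
X=\max\{-R,\min\{\Gcal X,R\}\}.
\]
Like $\Gcal X$, this function is left-continuous. At a point $u$ with $X(u)\ne\Gcal X(u)$, we have
\begin{equation}\label{eq:alt}
\text{either}\quad\Gcal X(u)>R=X(u)\qquad\text{or}\quad\Gcal X(u)<-R=X(u).
\end{equation}
In particular, $X\cdot(X-\Gcal X)\le0$ everywhere.

\emph{Step 3: An a priori bound.}
Let $Y=\Hcal X$ and $\Delta(u,t):=\Phi(X(u)-Y(t))-P(u,t)$. By \eqref{eq:steps}, Step 1 and the identity $\Phi(z)=1-\Phi(-z)$, for all $t$ and a.e.\ $u$,
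\begin{equation}\label{eq:margins}
\int_0^1\Delta(u,t)\,du=0,\qquad\int_0^1\Delta(u,t)\,dt=N_Y(X(u))-N_Y(\Gcal X(u))=:D(u).
\end{equation}
As $N_Y$ is strictly increasing, $D$ has the same sign as $X-\Gcal X$. Using the first identity for each fixed $t$, and then Fubini's theorem for the bounded function $X\Delta$, we find
\begin{equation}\label{eq:sign}
\int_0^1\bigg(\int_0^1\big(X(u)-Y(t)\big)\Delta(u,t)\,du\bigg)dt=\int_0^1X(u)D(u)\,du\le0 .
\end{equation}
For $z\in\RR$ and $p\in[0,1]$, the Gaussian tail bound $|z|\Phi(-|z|)\le\phi(z)\le1$ gives
\[
z\big(\Phi(z)-p\big)=z^+(1-p)+z^-p-|z|\Phi(-|z|)\ge|z|\min\{p,1-p\}-1 .
\]
Insert this in \eqref{eq:sign}. Then keep only the points $t$ and $1-t$ with $t\in(\eta,2\eta)$, and use \eqref{eq:slater}:
\begin{align*}
1&\ge\int_0^1\!\!\int_0^1|X(u)-Y(t)|\min\{P(u,t),1-P(u,t)\}\,du\,dt\\
&\ge\int_\eta^{2\eta}\!\!\int_0^1\kappa(u)\big(|X(u)-Y(t)|+|X(u)-Y(1-t)|\big)\,du\,dt\\
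&\ge\eta\bar\kappa\,\big(Y(1-2\eta)-Y(2\eta)\big).
\end{align*}
The last line follows from the triangle inequality and the monotonicity of $Y$. Lemma~\ref{lem:basic}\ref{it:range} now yields $\osc\Gcal X\le1/(\eta\bar\kappa)+2c=R$.

\emph{Step 4: Removing the truncation.}
Since $\osc\Gcal X<2R$, at most one of the two alternatives in \eqref{eq:alt} occurs as $u$ ranges over $(0,1)$. Hence $D$ does not change sign. But $\int_0^1D(u)\,du=0$ by \eqref{eq:margins}. Thus $X=\Gcal X$ almost everywhere, and by left-continuity everywhere.
\end{proof}

\subsection{Proof of the main results}
By Lemma~\ref{lem:basic}\ref{it:fact} we may work with $\Gcal$ and quantile functions in place of $\Acal$ and distribution functions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i): Let $h=F^{-1}-G^{-1}$. By Proposition~\ref{prop:contr}, for some $\epsilon\in(0,1)$,
\[
\Wcal_\infty(\Acal F,\Acal G)\le(1-\epsilon)\|h\|+\epsilon\Big|\int_0^1h(v)\,dv\Big|\le\|h\|=\Wcal_\infty(F,G).
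\]
Equality forces $|\int_0^1h(v)\,dv|=\|h\|$, so the left-continuous function $h$ is constant. Conversely, equality holds for constant $h$ by Lemma~\ref{lem:basic}\ref{it:order}.

(ii): Fixed points lie in $\CDFc$ by Lemma~\ref{lem:basic}\ref{it:range}, and any two of them give equality in (i).

(iii): Sufficiency of irreducibility is Proposition~\ref{prop:exist}. For necessity we use the standard argument (cf.\ \cite{BBST23}). Let $\Gcal X=X$ and $T:=Q_\nu\circ N_X$. With $U$ and $Z$ as above, set
\[
M_0:=Q_\mu(U)\sim\mu,\qquad M_1:=T(X(U)+Z).
\]
Since $N_X(X(U)+Z)$ is uniform, $M_1\sim\nu$. By Lemma~\ref{lem:basic}\ref{it:fact} and \eqref{eq:steps},
\[
\EE[M_1\mid U]=(\phi\ast T)(X(U))=N_{\Hcal X}(\Gcal X(U))=M_0 .
\]
So the law $\pi$ of $(M_0,M_1)$ belongs to $\Mcal(\mu,\nu)$, and $\mu,\nu$ are in convex order by Jensen's inequality. If $\nu(B)>0$, then $T^{-1}(B)$ has positive Lebesgue measure, because $X(U)+Z$ has a density. Since $\phi>0$, it follows that $\PP(M_1\in B\mid U)>0$ almost surely. Hence $\pi(A\times B)>0$ whenever $\mu(A)>0$.
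\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\hat X$ be the fixed point from Proposition~\ref{prop:exist}. By Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:basic}\ref{it:order}, the elements of $\Lcal^*$ are those with quantile function $\hat X+a$, $a\in\RR$. If $F\notin\CDFc$, then the right-hand sides in (ii), and in (i) for $k=0$, are infinite. The remaining claims for $F$ follow from those for $\Acal F\in\CDFc$. So we may assume that $F\in\CDFc$.

Let $X_k:=\Gcal^k(F^{-1})$, $a_k:=\inf(X_k-\hat X)$ and $b_k:=\sup(X_k-\hat X)$. Applying $\Gcal$ to the inequalities $\hat X+a_k\le X_k\le\hat X+b_k$ shows that $[a_{k+1},b_{k+1}]\subseteq[a_k,b_k]$. In particular, $\hat X$ and all $X_k$ are bounded by one constant $R$. With $q:=1-\epsilon(R)$, Proposition~\ref{prop:contr} gives
\[
b_{k+1}-a_{k+1}\le q\,(b_k-a_k).
\]
This is (i), because $\Wcal_\infty(\Acal^kF,\Lcal^*)=\inf_{a\in\RR}\|X_k-\hat X-a\|=(b_k-a_k)/2$. The nested intervals $[a_k,b_k]$ have a common point $a^*$, and the fixed point $X^*:=\hat X+a^*$ satisfies
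\[
\|X_k-X^*\|\le b_k-a_k\le q^k(b_0-a_0)\le2q^k\|X_0-X^*\|.
\]
This proves the convergence and (ii).
\end{proof}

The two theorems are now proved. We end with the refinement announced in the Introduction.

\begin{proposition}\label{prop:lin}
In the setting of Theorem~\ref{thm:conv}, there is $q'\in(0,1)$ such that
\[
\Wcal_\infty(\Acal^{k+1}F,F^*)\le q'\,\Wcal_\infty(\Acal^kF,F^*)\qquad\text{for all }k\ge0 .
\]
\end{proposition}

\begin{proof}
As before we may assume that $F\in\CDFc$, and we keep the notation of the last proof. The argument leading to \eqref{eq:eps} also shows that $w_1(t,v)$ and $w_2(u,t)$ are at most $\phi((|Y_0(t)|-r)^+)$. Therefore the kernel in \eqref{eq:kernel} satisfies
\[
K\le\delta:=\bigg(\int_0^1\phi\big(|Y_0(t)|+r\big)\,dt\bigg)^{-1}\sup_{y\ge0}\frac{\phi((y-r)^+)^2}{\phi(y+r)}<\infty .
\]
Here $\delta\ge1>\epsilon$, since $K(u,\cdot)$ is a probability density. Let $h_k:=X_k-X^*$, $d:=\|h_k\|$ and $I:=\int_0^1(d-h_k(v))\,dv$. By \eqref{eq:kernel} for the pair $X_k,\hat X$,
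\[
d-h_{k+1}(u)=\int_0^1K(u,v)\big(d-h_k(v)\big)\,dv\in[\epsilon I,\delta I]\qquad\text{for all }u\in(0,1).
\]
As $a^*\in[a_{k+1},b_{k+1}]$, we have $\inf h_{k+1}\le0\le\sup h_{k+1}$. The upper bound in the last display thus gives $d\le\delta I$, and then the lower bound gives $h_{k+1}\le(1-\epsilon/\delta)d$. The same reasoning applies to $-h_k$ and $-h_{k+1}$. So we can take $q':=1-\epsilon/\delta$.
\end{proof}

\end{document}
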